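# Behind the Veil: The Price of Hidden Layers in Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Li, Tang, Wang and Zhou compare deep and traditional Q-learning through bounds whose exponential dependence on the horizon $T$ is the same for every hypothesis space. We ask whether the true dependence is the same, and prove that it is not. Suppose that the optimal Q-functions lie in the hypothesis space and that each action is tried with probability at least $1/\mu$. In the worst case, linear models then need $(\mu+o(1))^T$ trajectories. *Every* fully connected ReLU net with at least two inputs and a hidden layer of width at least two needs $(4\mu+o(1))^T$, even with global optimization. With on-policy data, this is a gap between polynomial and exponential cost. The cause is topological: each such architecture has a data set whose interpolants form a disconnected set in function space. We also find the exact base for nets with $k$ localized units and $s$-sparse piecewise constant Q-functions. For $k=s$, it is $\mu$ times the square of the golden ratio. Finally, an exponential penalty remains for each fixed architecture even when the optimal Q-functions have only two neurons.

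**Index Terms:** deep Q-learning, deep nets, generalization error, horizon, spatial sparseness, Euler characteristic.

## 1 Introduction

In inventory control, recommendation and medical treatment, a policy must often be learned from recorded trajectories. Batch Q-learning does this by backward regression, with each fitted function supplying the targets for the preceding stage. Its main design choice is the hypothesis space.

In supervised learning, that choice is governed by approximation error and capacity, and constant factors matter little. In Q-learning, a constant factor lost in one regression can be lost again at every stage. This paper determines that factor.

### 1.1 Problem formulation

Lin et al. [1] explain the success of deep Q-learning by the ability of deep nets to represent spatially sparse and piecewise constant functions with small capacity. Their oracle inequality multiplies the error at stage $j$ by $(3\mu)^{j-t}$ when passing to stage $t$. This factor is common to all hypothesis spaces, so it plays no part in their comparison. Yet it dominates the bound when the horizon is long. Three questions arise.

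$\diamond$ **Question 1.** Do deep and traditional Q-learning have the same exponential dependence on the horizon?

$\diamond$ **Question 2.** What does it cost to exploit spatial sparseness?

$\diamond$ **Question 3.** Does the cost disappear when the net is much larger than the optimal Q-functions require?

### 1.2 Our contributions

$\bullet$ *An oracle inequality with the exact base.* We replace $3\mu$ by $\kappa\sqrt\mu$, where $\kappa\in[1,2]$ depends on the hypothesis space. Matching lower bounds give Table 1.

$\bullet$ *Disconnected interpolants at every depth and width.* A symmetry argument shows that fixing the values of a ReLU net at finitely many points can split the remaining possibilities into separated pieces. This lets us prove the lower bound for a given architecture, with no freedom to design the hypothesis space.

$\bullet$ *The effect of spare capacity.* With on-policy data, localized nets need about $T^2/\log^2T$ units per active cube for polynomial sample complexity. Shallow nets need width of at least that order even for two-neuron Q-functions.

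**Table 1.** The worst-case number of trajectories is $(b+o(1))^T$.

| Hypothesis space | Base $b$ |
|---|---|
| Upper bound of [1], any space | $9\mu^2$ |
| Linear models | $\mu$ |
| $k$ localized units, $s$ active cubes | $\frac{\mu}{4}\big(\sqrt{s/k}+\sqrt{4+s/k}\big)^2$ |
| Any ReLU architecture as above | $4\mu$ |

### 1.3 Organization

Section 2 reviews earlier work. Section 3 gives the oracle inequality, Section 4 the geometry of interpolation, and Section 5 the lower bounds. Section 6 answers the three questions. All proofs are in the supplementary material that follows it.

## 2 Related work

Finite-horizon batch Q-learning was analyzed by Murphy [2], whose bounds were refined in [1]. Polynomial guarantees usually require good coverage and an assumption that Bellman updates can be represented or approximated [3], [4]. Under such assumptions, Xi and Xie [5] recently determined the sharp horizon dependence of fitted Q-iteration. In their lower bound, as in ours, sampling noise triggers a persistent wrong fit, but their function class is constructed for the purpose. We assume nothing about Bellman updates.

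For linear models, on-policy stability follows from the nonexpansiveness of projection [6]. Van der Laan and Kallus [7] use this principle for convex classes and note that finite-width nets fall outside their argument. Instability caused by regression is an old observation [10], and [6] contains a nonlinear counterexample for temporal-difference learning. The hardness results of [8], [9] use distribution shift and specially chosen classes. Our lower bounds hold for each ReLU architecture, include the on-policy case, and identify the exact base.

Sets of network functions are known to be nonconvex and to admit no continuous best approximation map [11], [12]. Disconnected sets of minimizers are known in parameter space [13], [20]. These facts do not show that an error can nearly double at every stage. For that we prove disconnectedness in function space. We borrow the idea of testing a set by its coordinate slices from Basu, Gabrielov and Vorobjov [14], and combine it with the classical counting argument for actions of prime order.

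The upper bound of 2 for one projection is just the triangle inequality. The sharp constant for one hard thresholding step is due to Shen and Li [15]. We show that Q-learning attains their constant repeatedly on a single problem. The resulting quadratic requirement on $k/s$ has an analogue in sparse optimization, with a condition number in place of $T$ [16].

## 3 Oracle Inequality for Q-learning

### 3.1 RL and Q-learning

Consider a Markov decision problem with $T\ge3$ stages, states $S_t\in\mathcal S_t\subset[0,1]^d$, finite action sets $\mathcal A_t$, and rewards $R_t$. An episode may terminate early. After termination, all rewards and all functions of the state are zero. Let $Q_t^*$ be the optimal Q-functions and $V_t^*=\max_aQ_t^*(\cdot,a)$. The data are $m$ independent trajectories with action probabilities $p_t(a|x)$.

**Assumption 1.** For all $t$, $x$ and $a\in\mathcal A_t$, we have $p_t(a|x)\ge1/\mu_t$. Here $\mu_1\ge2$ and $\mu_t\in\{1\}\cup[2,\infty)$.

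**Assumption 2.** For all $t$, we have $|R_t|\le1$ and $|Q_t^*|\le1$.

Put $M_t=\mu_1\cdots\mu_t$ and $\bar\mu=\max_t\mu_t$, so that $|\mathcal A_t|\le\bar\mu$. The exploration assumption of [1] is $\mu_t\equiv\mu$. We call $\mu_1=2$, $\mu_2=\dots=\mu_T=1$ the *on-policy case*. It has one decision, followed by an uncontrolled process.

As in [3], we use one regressor per action. Given a hypothesis space $\mathcal H$, set $\hat V_{T+1}=0$. For $t=T,\dots,1$ and $a\in\mathcal A_t$, let $\hat h_{t,a}$ minimize

$$
\frac1m\sum_{i:A_{t,i}=a}\big(R_{t,i}+\hat V_{t+1}(S_{t+1,i})-h(S_{t,i})\big)^2,\qquad h\in\mathcal H. \tag{1}
$$

Let $\hat Q_t(\cdot,a)$ be its truncation to $[-1,1]$, let $\hat V_t=\max_a\hat Q_t(\cdot,a)$, and let $\hat\pi$ be the greedy policy. The generalization error is

$$
\mathcal E=E\big[V_1^*(S_1)-V_{\hat\pi}(S_1)\big].
$$

We study three kinds of hypothesis space. Each comes with a comparison class $\mathcal H_0\subset\mathcal H$ and a constant $\kappa$.

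* **Linear models.** Here $\mathcal H_0=\mathcal H$ is a nonzero finite-dimensional linear space, and $\kappa=1$.

* **Localized nets.** Partition $[0,1]^d$ into $N^d$ equal cubes, and let $\mathcal L_k$ consist of the linear combinations of at most $k$ cube indicators. These are the spatially sparse piecewise constant functions of [1], and they are limits of nets with two hidden layers. Training selects the cubes and their coefficients. For $1\le s\le k$, take $\mathcal H=\mathcal L_k$, $\mathcal H_0=\mathcal L_s$ and
$$
\kappa=\tfrac12\big(\sqrt{s/k}+\sqrt{4+s/k}\big). \tag{2}
$$

* **ReLU nets.** Here $\mathcal H_0=\mathcal H$ consists of the fully connected ReLU nets with fixed hidden widths $d_1,\dots,d_L$, an affine output, and unrestricted weights and biases. We always assume $\max_\ell d_\ell\ge2$, and set $\kappa=2$.

For ReLU nets, (1) may have no minimizer, so we allow any net within $m^{-3}$ of the infimum. In all cases the fit is chosen by an arbitrary fixed measurable rule that sees only the regression at hand. A problem is *realizable* if Assumptions 1 and 2 hold and each $Q_t^*(\cdot,a)$ agrees on $\mathcal S_t$ with a member of $\mathcal H_0$.

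### 3.2 Oracle inequality

Let $D\ge1$ bound the pseudo-dimension of $\mathcal H-\mathcal H$. One can take $D=n$ for an $n$-dimensional linear model and $D=O(k\log(eN^d))$ for $\mathcal L_k$. For a ReLU net with $n$ parameters, $D=O(Ln\log n)$ by [18]. Define the approximation error by

$$
\alpha_t^2=\inf\big\{E(f-Q_t^*)^2(S_t,A_t):\ f(\cdot,a)\in\mathcal H_0\text{ for all }a\big\}.
$$

**Theorem 1.** Under Assumptions 1 and 2, each of the three kinds of hypothesis space satisfies

$$
\mathcal E\le C\sum_{t=1}^T\sum_{j=t}^T\kappa^{j-t}\sqrt{M_j}\left(\alpha_j+\sqrt{\frac{\bar\mu TD\log(em)}m}\right),
$$

where $C$ is an absolute constant.

For realizable problems, the bound is $\kappa^T\sqrt{M_T/m}$ up to polynomial and logarithmic factors. A standard two-point argument, recalled in Section C, shows that no method avoids $\sqrt{M_T/m}$. It remains to decide whether $\kappa^T$ is real.

## 4 Deep Nets in Interpolating Data

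### 4.1 Disconnected interpolants

Let $\mathcal H$ be a class of ReLU nets. For finite $X\subset[0,1]^d$, let $K_X$ be the closure of $\{h|_X:h\in\mathcal H\}$ in $\mathbb R^X$. This set is invariant under scaling and adding constants. A *slice* of a set $K\subset\mathbb R^X$ is a set $\{y\in K:y|_Z=z\}$, where $Z\subset X$ and $z\in\mathbb R^Z$. We allow $Z=\emptyset$ and regard the empty set as connected.

**Theorem 2.** For every ReLU architecture with $d\ge2$, there is a finite $X\subset[0,1]^d$ such that $K_X$ has a disconnected slice.

The statement concerns predictions, so permutations of neurons play no role. It includes limits of nets, so diverging weights cannot bridge the gap.

### 4.2 From disconnectedness to amplification

For a positive probability vector $w$ on $X$, write $\|y\|_w^2=\sum_xw_xy(x)^2$. Putting most of the weight on $Z$ turns Theorem 2 into a metric statement.

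**Lemma 1.** Let $X$ be as in Theorem 2 and let $0<\beta<1$. There are $w$ and $f\in\mathcal H$ such that $\{y\in K_X:\|y-f\|_w<1\}$ is the union of two nonempty sets $K_0\ni f$ and $K_1$ at distance at least $\beta$.

To see its use, let the state never move, and let the reward be $(1-\theta)f$ with discount factor $\theta$. The value function is $f$. A noiseless fitted backup sends $y\in K_X$ to a point $y'\in K_X$ nearest to $f+\theta(y-f)$. Since $y$ is itself a candidate,

$$
\|y'-f\|_w\le\|y-f\|_w,\qquad \|y'-y\|_w\le2(1-\theta)\|y-f\|_w. \tag{3}
$$

If $\theta>1/2$, take $\beta>2(1-\theta)$. An iteration started in $K_1$ can then neither leave the ball nor cross the gap. If $\theta<1/2$, fitted backups under any stationary distribution contract the distance to a realizable value function by $2\theta$. Thus $1/2$ is the critical discount factor for every such architecture.

## 5 Price of Hidden Layers in Deep Q-Learning

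### 5.1 Every architecture attains the worst base

In (3), the normalized error persists although discounting should shrink it by $\theta$ at each step. Over a finite horizon, this magnifies the sampling noise of the last stage by about $\theta^{-T}$.

**Theorem 3.** Fix a ReLU architecture with $d\ge2$, and let $1<\lambda<2$. There are a finite set $X$ and constants $c,C>0$, depending only on the architecture and $\lambda$, with the following property. For all $T$, $(\mu_t)$ and $m\ge C\lambda^{2T}M_T$, some realizable problem with state set $X$ has

$$
\mathcal E\ge c\,\lambda^T\sqrt{M_T/m}.
$$

A fixed cubic partition separates the points of $X$. The optimal Q-functions in Theorem 3 are therefore spatially sparse and piecewise constant, with parameters independent of $T$. The linear model spanned by the cube indicators represents them exactly. In the on-policy case, that model learns these problems from polynomially many trajectories. The net also represents them exactly, but has constant error at a sample size of order $\lambda^{2T}$.

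### 5.2 The role of spare capacity

The hard Q-functions above may use the whole net. The next two results allow them to be much simpler.

**Theorem 4.** Let $1\le s\le k$ and $k+s\le N^d$, and define $\kappa$ by (2). If $m\ge C(k^2T^3+\kappa^{2T})M_T$, there is a problem, realizable in $\mathcal L_s$, on which Q-learning with $\mathcal L_k$ has

$$
\mathcal E\ge c\,(s/k)^{3/2}\kappa^T\sqrt{M_T/m}.
$$

The constants $c,C>0$ are absolute.

For $k=s$, the errors in the construction essentially follow the Fibonacci recursion, and $\kappa=(1+\sqrt5)/2$. In general, $\log\kappa\asymp\sqrt{s/k}$.

Consider the on-policy case, with $k$ and $\log N^d$ polynomially bounded in $T$. By Theorems 1 and 4, the guarantee $\mathcal E\le\mathrm{poly}(T)\sqrt{\log(em)/m}$ holds for all realizable problems if and only if $k/s=\Omega(T^2/\log^2T)$.

**Corollary 1.** Let $\mu_1=\max\{\mu,2\}$ and $\mu_t=\mu$ for $t\ge2$. Fix a linear model, a localized net as in Theorem 4, or a ReLU net with $d\ge2$. Let $m_T$ be the least positive integer such that $\mathcal E\le1/T$ for all $m\ge m_T$ and all realizable problems. Then

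$$
\lim_{T\to\infty}m_T^{1/T}=\kappa^2\mu .
$$

For a fully connected net, the number of oscillations plays the role of the number of units.

**Theorem 5.** Fix a ReLU architecture with $d\ge1$. Let $k$ be the largest number of sign changes of its members along $[0,1]\times\{0\}^{d-1}$, and put $\lambda=(1-\frac1{30\sqrt k})^{-1}$. If $m\ge C(k^5T+\lambda^{2T})M_T$, there is a realizable problem in which every $Q_t^*(\cdot,a)$ is a constant or a combination of two ReLU neurons, and

$$
\mathcal E\ge c\,k^{-5/2}\lambda^T\sqrt{M_T/m}.
$$

The constants $c,C>0$ are absolute, and $2\le k\le\prod_\ell(d_\ell+1)$.

Hence the polynomial guarantee above requires $\prod_\ell(d_\ell+1)=\Omega(T^2/\log^2T)$, even for these simple Q-functions. Unlike Theorems 3 and 4, Theorem 5 is not matched here by an upper bound.

## 6 Conclusion

Approximation error and capacity do not determine the performance of Q-learning. The geometry of the hypothesis space changes the exponential rate.

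$\diamond$ **Answer to Question 1.** No. The exact base is $\mu$ for linear models and $4\mu$ for every ReLU architecture with $d\ge2$. The full price is already paid at the first trainable hidden layer.

$\diamond$ **Answer to Question 2.** Selecting $k$ cubes when $s$ are active multiplies the base by $\kappa^2$, with $\kappa$ given by (2).

$\diamond$ **Answer to Question 3.** For localized nets, the cost becomes polynomial once $k/s$ reaches order $T^2/\log^2T$. No fixed ReLU architecture avoids an exponential cost, even for two-neuron Q-functions.

These are worst-case results for unregularized least squares, and the hard problems depend on the sample size. The constants in Theorem 3 are not explicit. We have not treated a single net that takes the action as an input. The approximation advantages of depth studied in [1] are unaffected.

## Supplementary Material

### A. Proof of Theorem 1

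We use two results of Haussler [17]. First, a class with pseudo-dimension at most $D$ and values in $[-B,B]$ has empirical $\ell^1$ packing numbers at most $(CB/\epsilon)^{2D}$ at scale $\epsilon\le B$. Second, let $\mathcal G$ have values in $[0,4]$ and uniform empirical $\ell^1$ covering numbers $\mathcal N_1$. Write $P$ and $P_m$ for population and sample means. For $0<\eta<1$ and $\nu>0$,

$$
\Pr\{\exists g\in\mathcal G:|P_mg-Pg|>\eta(\nu+P_mg+Pg)\}\le4\mathcal N_1(\eta\nu/8,\mathcal G)\,e^{-\eta^2\nu m/64}. \tag{4}
$$

We also use [15, Theorem 1]. If $H_k$ keeps the $k$ entries of largest modulus and $f$ has at most $s\le k$ nonzero entries, then, with $\kappa$ as in (2),

$$
\|H_kb-f\|_2\le\kappa\|b-f\|_2\quad\text{for every vector }b. \tag{5}
$$

**Step 1: noise.** Fix $t$ and $a$. Put $\langle u,v\rangle_a=m^{-1}\sum_{i:A_{t,i}=a}u_iv_i$ and

$$
\xi_i=R_{t,i}+V_{t+1}^*(S_{t+1,i})-Q_t^*(S_{t,i},A_{t,i}).
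$$

Given the states and actions at stage $t$, the $\xi_i$ are independent, centered, and bounded by 3. Let

$$
\zeta_a=\sup\{\langle\xi,u\rangle_a:u\in\mathcal H-\mathcal H,\ \|u\|_a\le1\}.
$$

These $u$ are bounded by $\sqrt m$ on the relevant sample points. A maximal $\ell^1$ packing at scale $m^{-1/2}$ therefore has at most $(Cm)^{2D}$ elements. Restricting to it changes the supremum by at most $3m^{-1/2}$. Each element satisfies $\Pr\{\langle\xi,u\rangle_a>x\}\le e^{-mx^2/18}$ by Hoeffding's inequality. Hence $E\zeta_a^2\le CD\log(em)/m$.

**Step 2: one regression.** For $f\in\mathcal H_0$, write the target vector as $f+\xi+v$, and let $h=\hat h_{t,a}$. We claim that

$$
\|h-f\|_a\le\kappa(\|v\|_a+\zeta_a)+m^{-3/2}. \tag{6}
$$

For linear models, this follows from $\|h-f\|_a^2=\langle\xi+v,h-f\rangle_a$. For ReLU nets, it follows from $\|h-f\|_a^2\le2\langle\xi+v,h-f\rangle_a+m^{-3}$.

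For localized nets, let $\Pi$ be the orthogonal projection onto the span of the indicators used by $h$ or $f$. This span lies in $\mathcal H-\mathcal H$, so $\|\Pi\xi\|_a\le\zeta_a$. In the basis of normalized indicators of visited cubes, $h=H_k(f+\Pi\xi+\Pi v)$. Now (5) gives (6).

Inequality (6) is deterministic, so $v$ may depend on the whole sample.

**Step 3: propagation.** Put $\Delta_t=\hat Q_t-Q_t^*$ and $e_t^2=P\Delta_t(S_t,A_t)^2$. By Assumption 1,

$$
P\sum_a\Delta_t(S_t,a)^2\le\mu_te_t^2. \tag{7}
$$

Apply (4) with $\eta=1/(3T)$ to all possible functions $\Delta_t(S_t,a)^2$, with and without the factor $1_{A_t=a}$. Truncation does not increase pseudo-dimension, so their covering numbers are at most $(C/\epsilon)^{2D}$. Integrating the tail gives a random $\Gamma\ge0$ with $E\Gamma\le CTD\log(em)/m$ such that, for all these functions,

$$
Pg\le(1+1/T)P_mg+\Gamma,\qquad P_mg\le(1+1/T)Pg+\Gamma. \tag{8}
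$$

In (6), we have $v=(Q_t^*-f)+(\hat V_{t+1}-V_{t+1}^*)$. Combine the actions by Minkowski's inequality and write $\|\cdot\|_m$ for the empirical norm. Truncation only reduces the error, so

$$
\|\Delta_t\|_m\le\kappa\|\hat V_{t+1}-V_{t+1}^*\|_m+3\|f-Q_t^*\|_m+2\Big(\sum_a\zeta_a^2\Big)^{1/2}+\sqrt{\bar\mu}\,m^{-3/2}.
$$

Use $(\hat V_{t+1}-V_{t+1}^*)^2\le\sum_a\Delta_{t+1}(\cdot,a)^2$, then (8) and (7). Taking expectations and the infimum over $f$ yields

$$
Ee_t\le(1+1/T)\,\kappa\sqrt{\mu_{t+1}}\,Ee_{t+1}+C\Big(\alpha_t+\sqrt{\bar\mu TD\log(em)/m}\Big), \tag{9}
$$

where the first term is absent for $t=T$.

**Step 4: the policy.** By [2, Lemma 1], the loss of $\hat\pi$ equals $\sum_tE_{\hat\pi}[V_t^*(S_t)-Q_t^*(S_t,A_t)]$. Each integrand is at most $2\max_a|\Delta_t(S_t,a)|$. The law of $S_t$ under any policy is at most $M_{t-1}$ times its law in the data. By Cauchy–Schwarz and (7), $\mathcal E\le2\sum_t\sqrt{M_t}\,Ee_t$. Iterating (9) and using $(1+1/T)^T\le e$ completes the proof. ∎

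### B. Proofs of Theorem 2 and Lemma 1

**Proof of Theorem 2.** Identify a planar disc in $[0,1]^d$ affinely with the unit disc of $\mathbb C$. The restrictions of the nets to this disc form a rotation-invariant class. It contains $|\mathrm{Re}\,x|$: a layer of width two forms the absolute value, and the other layers pass a shifted nonnegative scalar.

**Step 1: a symmetric set.** Let $n$ be the number of hidden neurons. Choose a prime $p>2^{n+1}$, and put $\omega=e^{2\pi i/p}$ and $\tau=\min_j|\mathrm{Re}\,\omega^j|$. Since $p$ is odd, $\tau>0$.

Any three points of the unit circle cut it into three arcs, two of which are shorter than $\pi$. The radius from the common endpoint of those two arcs enters the interior of the triangle. Hence there is $q\in(0,1)$ such that every triangle with vertices among the $\omega^j$ contains $qb$ for one of its vertices $b$.

Choose $\ell$ with $q^\ell<\tau$. Let $X$ be the union of the rings $X_i=\{q^i\omega^j:0\le j<p\}$ for $0\le i\le\ell$, and set

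$$
S=\{y\in K_X:\ 0\le y\le1,\quad y\ge\tau\text{ on }X_0,\quad y\le q^\ell\text{ on }X_\ell\}.
$$

This set contains $|\mathrm{Re}\,x|$. It is compact, semialgebraic by the Tarski–Seidenberg theorem, and invariant under rotation by $\omega$.

**Step 2: the rotation has no fixed point in $S$.** A fixed point $y$ is constant on each ring. Write $y$ as a limit of nets. After passing to a subsequence, the set of active neurons at each point of $X$ is the same for all these nets.

Since $p>2\cdot2^n$, three points of $X_i$ share an activation pattern. The region with a given pattern is convex, and the net is affine on it. For $i<\ell$, some point of $X_{i+1}$ is a convex combination of those three points. In the limit, $y$ therefore takes the same value on $X_i$ and $X_{i+1}$. Thus $y$ is constant, contradicting $q^\ell<\tau$.

**Step 3: Euler characteristic.** The semialgebraic Euler characteristic $\chi$ has the following properties [19, Chapter 4]. It is integer-valued, additive on disjoint unions, invariant under semialgebraic bijections, and equal to 1 on points and compact intervals. Also, if all nonempty fibres of a set under a coordinate projection have $\chi=1$, then the set and its image have the same $\chi$.

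Since $p$ is prime, Step 2 shows that every orbit in $S$ has $p$ elements. The lexicographically least elements of the orbits form a semialgebraic set whose $p$ rotations partition $S$. Hence $p$ divides $\chi(S)$.

Suppose now that all slices of $K_X$ are connected. For closed sets, this property survives intersection with a coordinate half-space (compare [14, Lemma 1]). Indeed, let $F$ be a slice, and suppose that $F\cap\{y(x)\le c\}$ splits into disjoint nonempty closed sets $F'$ and $F''$. The connected set $F\cap\{y(x)=c\}$ lies in one of them, say $F'$. Then $F''$ and $F'\cup(F\cap\{y(x)\ge c\})$ disconnect $F$, which is impossible. The opposite half-space is treated in the same way.

Thus all slices of $S$ are connected. A nonempty compact semialgebraic set with this property has $\chi=1$, by induction on the number of coordinates: its projection to the first coordinate is a point or a compact interval, and its nonempty fibres have the same property. So $\chi(S)=1$, which is not divisible by $p$. ∎

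**Proof of Lemma 1.** Split a slice, with constrained coordinates $Z$, into disjoint nonempty closed sets $F_0,F_1$. Fix $\beta'\in(\beta,1)$, and let $|\cdot|$ be the Euclidean norm.

There are $a\in F_0$ and $b\in F_1$, with $r=|a-b|$, such that the sets $F_i'=F_i\cap\{|y-a|\le2r\}$ are at distance at least $\beta'r$. Otherwise we could choose successive pairs with $r_{j+1}<\beta'r_j$ and $|a_{j+1}-a_j|\le2r_j$. They would converge to a point of $F_0\cap F_1$.

Choose $\epsilon\in(0,1/2)$ with $(\beta'-2\epsilon)/(1+\epsilon)\ge\beta$. For $\Lambda\ge1$, put

$$
|y|_\Lambda^2=\Lambda\sum_{x\in Z}y(x)^2+\sum_{x\notin Z}y(x)^2.
$$

As $\Lambda\to\infty$, the compact sets $\{y\in K_X:|y-a|_\Lambda\le2r\}$ decrease to $F_0'\cup F_1'$. For some $\Lambda$, such a set lies in the Euclidean $\epsilon r$-neighbourhood of $F_0'\cup F_1'$. It then splits into two parts at $|\cdot|_\Lambda$-distance at least $(\beta'-2\epsilon)r$.

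Choose a net $f$ with $|f-a|_\Lambda<\epsilon r$. The open ball in $K_X$ of radius $(1+\epsilon)r$ about $f$ lies in this set and contains $b$. The points $f$ and $b$ lie in different parts. Finally, normalize the weights and rescale, using that $K_X$ is a cone. ∎

### C. Tools for the lower bounds

Put $\sigma=\sqrt{M_T/m}$. All our examples are stopping problems. Action 0 continues and is taken with probability $1/\mu_t$. If $\mu_t\ge2$, there is also action 1, which terminates with a deterministic payoff. A trajectory therefore chooses action 0 at all of the first $t$ stages with probability $1/M_t$. When action 1 is available, it is first chosen at stage $t$ with probability at least $1/M_t$.

**(a) Frequencies.** Consider $J$ events, each determined by the states and actions of a trajectory and each of probability at least $p$. Let $G$ be the event that all their sample frequencies are within a factor $1\pm\eta$ of their probabilities. By Chebyshev's inequality, $\Pr(G)\ge1/2$ if $m\ge2J/(p\eta^2)$. We always include the visits to each state, or cube, with each action at each stage.

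**(b) The initial error.** Let $\bar\varepsilon$ be the mean of $n$ independent uniform signs, where $n/\bar n\in[1/2,2]$. Let $I\subset[0,3]$ be an interval of length $\ell$. By the Berry–Esseen theorem, $\Pr\{\sqrt{\bar n}\,\bar\varepsilon\in I\}\ge c\ell$ whenever $\bar n\ge C\ell^{-2}$. Our signs are independent of all states and actions, so this applies conditionally on $G$.

The next two facts concern ReLU nets on a finite state set $X$, where the state distribution of the surviving trajectories is $w$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(w)$. Stopping after stage 1 always pays $-1$.

**(c) Approximate projection.** Let $c_t\ge\sigma/2$ and $2/m\le\eta\le1/10$. Let $c_tg_t(x)$ be the average target at $(x,0)$, and put $y_t=\hat h_{t,0}|_X/c_t$. On $G$, near-optimality in (1) gives

$$
\sqrt{1-\eta}\,\|y_t-g_t\|\le\sqrt{1+\eta}\,\|y-g_t\|+\sigma/(mc_t)\qquad(y\in K_X).
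$$

Consequently,

$$
\|y_t-g_t\|\le\|y-g_t\|+4\eta\quad\text{if }y\in K_X\text{ and }\|y-g_t\|\le1. \tag{10}
$$

A constant stopping payoff is fitted within $1/m$ at each visited state. Thus, for $t\ge2$, we have $\hat V_t=c_ty_t$ on $G$ whenever $\|c_ty_t\|_\infty\le1/4$.

**(d) From an error to a wrong decision.** Suppose that $|Q_1^*(\cdot,0)|\le1/2$ and $2/m<\Delta\le1$. Suppose also that, with probability at least $p_0$, the event $G$ holds and $\|\hat Q_1(\cdot,0)-Q_1^*(\cdot,0)\|_\infty\ge\Delta$.

Then there are a fixed state $x$ and a fixed sign $\iota$ such that, with probability at least $p_0/(2|X|)$, the event $G$ holds and $\iota(\hat Q_1-Q_1^*)(x,0)\ge\Delta$. Set the stopping payoff at stage 1 to the constant $Q_1^*(x,0)+\iota\Delta/2$. This changes no regression for action 0. On the event above, the two actions at $x$ are ranked wrongly, so

$$
\mathcal E\ge\frac{p_0\,\Delta\min_xw_x}{4|X|}. \tag{11}
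$$

**(e) The unavoidable factor.** Take a single state. Let stopping pay 0 at stage 1 and $-1$ later. Let continuing pay 0, except for a final reward $\pm1$ with mean $\epsilon$ or $-\epsilon$. For $\epsilon\le1/2$, the two laws of the data have Kullback–Leibler divergence at most $Cm\epsilon^2/M_T$. Take $\epsilon$ to be a small multiple of $\sigma$. By Pinsker's inequality, when $m\ge M_T$, every method has $\mathcal E\ge c\sigma$ on one of the two problems.

### D. Proof of Theorem 3

Put $\theta=1/\lambda$ and choose $\beta\in(2(1-\theta),1)$. Take $w,f,K_0,K_1$ from Lemma 1 and fix $h\in K_1$. Choose $\delta\in(0,1/10]$ with

$$
\|h-f\|+6\delta<1,\qquad 2(1-\theta)+6\delta<\beta.
$$

Set $\eta=\delta/T$ and $c_t=\frac12\sigma\lambda^{T-t}$.

Since $T^3=O(\lambda^{2T})$, a large enough $C$ in the theorem ensures the sample size conditions in (a)–(d). It also ensures

$$
c_1\Big(\max_X|f|+\max_xw_x^{-1/2}\Big)\le\frac14. \tag{12}
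$$

In particular, $\|c_ty\|_\infty\le1/4$ whenever $\|y-f\|<1$.

**The problem.** Draw $S_1$ from $w$. Continuing leaves the state $x$ unchanged. It pays $(c_t-c_{t+1})f(x)$ for $t<T$. At stage $T$ it pays

$$
c_Tf(x)+\tfrac12\sqrt{w_x}\,(h-f)(x)\,\varepsilon,
$$

where $\varepsilon$ is a uniform sign. All rewards are bounded by 1, and $Q_t^*(\cdot,0)=c_tf$. The problem is realizable.

**The last stage.** Let $\bar n_x=mw_x/M_T$, and let $\bar\varepsilon_x$ be the mean of the signs observed at $x$. Then

$$
g_T(x)=f(x)+(h-f)(x)\sqrt{\bar n_x}\,\bar\varepsilon_x.
$$

By (a) and (b), with probability at least $p_0=\frac12(c\delta)^{|X|}$, the event $G$ holds and $|\sqrt{\bar n_x}\bar\varepsilon_x-1|\le\delta$ for all $x$. We work on this event. Then $\|g_T-h\|\le\delta$, so (10) gives $\|y_T-h\|\le2\delta+4\eta<\beta$.

**Induction.** We claim that, for $t=T,\dots,1$,

$$
y_t\in K_1,\qquad\|y_t-f\|\le\|h-f\|+2\delta+4\eta(T-t+1)<1. \tag{13}
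$$

The preceding estimate proves this for $t=T$. Assume it at stage $t+1$. By (12) and (c), $\hat V_{t+1}=c_{t+1}y_{t+1}$, so $g_t=f+\theta(y_{t+1}-f)$. Taking $y=y_{t+1}$ in (10) gives

$$
\|y_t-g_t\|\le(1-\theta)\|y_{t+1}-f\|+4\eta.
$$

It follows that

$$
\|y_t-f\|\le\|y_{t+1}-f\|+4\eta,\qquad\|y_t-y_{t+1}\|\le2(1-\theta)+4\eta<\beta.
$$

The first inequality keeps $y_t$ in the ball, and the second excludes $K_0$. This proves (13).

Since $f\in K_0$, we have $\|y_1-f\|_\infty\ge\|y_1-f\|\ge\beta$. Apply (11) with $\Delta=\beta c_1$. ∎

### E. Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** Put $r=(1-1/T)\sqrt{s/k}$, and define

$$
c_{T+1}=0,\qquad c_T=\sqrt2\,\sigma,\qquad c_t=rc_{t+1}+c_{t+2}.
$$

Let $\lambda>1$ solve $\lambda^2=r\lambda+1$. Induction gives $rc_T\lambda^{T-t-1}\le c_t\le c_T\lambda^{T-t}$ for $t\le T$. Since $\log\lambda=\operatorname{arsinh}(r/2)$ and $\log\kappa=\operatorname{arsinh}(\sqrt{s/k}/2)$, we have $e^{-1/2}\kappa^T\le\lambda^T\le\kappa^T$. Hence every $c_t\le1$, and $c_1\ge c\sqrt{s/k}\,\kappa^T\sigma$.

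**The problem.** Let $B$ be a union of $k$ cubes and $B'$ a union of $s$ other cubes. The initial state is uniform on $B$ or on $B'$, with probability $1/2$ each.

* For $t\le T-2$, continuing moves to a uniform point of the other block. It pays $c_{t+1}$ on $B$ and $-c_t$ on $B'$.
* At stage $T-1$, continuing from $B$ pays 0 and moves to one fixed cube. Continuing from $B'$ pays $-c_{T-1}$ and terminates.
* At stage $T$, continuing pays a uniform sign and stopping pays $-1$.
* Before stage $T$, stopping pays 0 on $B$. On $B'$, it pays $-c_1/2$ at stage 1 and $-1$ later.

Then $Q_T^*(\cdot,0)=0$ and $Q_t^*(\cdot,0)=-c_t1_{B'}$ for $t<T$. All optimal Q-functions lie in $\mathcal L_s$.

**Selection of cubes.** Apply (a) with $\eta=1/(2T)$, $J\le4kT$ and $p=1/(2kM_T)$. On $G$, all stopping payoffs are fitted exactly.

Suppose that the continuation targets equal $u>0$ on $B$ and $v$ on $B'$, with $|v|\le ru$. Using a cube reduces the loss by its sample frequency times its squared target. The ratio of this gain on a cube of $B'$ to the gain on a cube of $B$ is at most

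$$
\frac{1+\eta}{1-\eta}\cdot\frac ks\,r^2<1.
$$

The unique minimizer in $\mathcal L_k$ is therefore $u1_B$.

**Propagation.** The last fitted value is the sample mean $\bar\varepsilon$ of the signs. Apply (b) with $\bar n=m/(2M_T)=c_T^{-2}$. With probability at least $cr^2$, the event $G$ holds and $c_T\le\bar\varepsilon\le(1+2r^2)c_T$. On this event, the selection argument applies at every stage:

* At stage $T-1$, the targets are $u=\bar\varepsilon$ and $v=-rc_T$.
* At stage $T-2$, they are $u=c_{T-1}$ and $v=\bar\varepsilon-c_{T-2}$, and $|v|\le r^2c_T=ru$.
* At stage $t\le T-3$, they are $u=c_{t+1}$ and $v=c_{t+2}-c_t=-ru$.

For $2\le t<T$, maximizing over actions leaves the fit $u1_B$ unchanged, which gives the targets listed for the preceding stage.

At stage 1, the fitted continuation value on $B'$ is 0, while the true value is $-c_1$. The policy continues and loses $c_1/2$. Hence $\mathcal E\ge cr^2c_1$, as required. ∎

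**Proof of Corollary 1.** Theorem 1 gives $\limsup m_T^{1/T}\le\kappa^2\mu$. For the lower bound, take the smallest $m$ allowed in (e), Theorem 4 or Theorem 3, respectively. The error is then bounded below by a positive constant for all large $T$, so $m_T>m$. Take $T$-th roots, and let $\lambda\uparrow2$ in the last case. ∎

### F. Proof of Theorem 5

Along a line, layer $\ell$ splits each affine piece into at most $d_\ell+1$ pieces. This gives $k\le\prod_\ell(d_\ell+1)$. The function $|x-1/2|-1/4$ gives $k\ge2$. Put $\gamma=1/(30\sqrt k)$ and $\eta=\gamma/200$.

**The states.** Take a net $h_0$ with $k$ sign changes. After scaling it, the intermediate value theorem gives points $x_1<\dots<x_{k+2}$ with

$$
h_0(x_i)=(-1)^{k-i}\quad(i\le k),\qquad h_0(x_{k+1})=0,\qquad|h_0(x_{k+2})|\le\eta.
$$

Let $X$ be the set of these points. Let $h$ equal $h_0$ on the first $k$ points and vanish on the last two. Let $f$ vanish on the first $k$ points, with $f(x_{k+1})=-1$ and $f(x_{k+2})=1$. On $X$, the function $f$ is a combination of $(x-x_k)_+$ and $(x-x_{k+1})_+$, and is therefore represented by $\mathcal H$.

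Let $w$ put mass $1/4$, spread uniformly, on each of $\{h=1\}$, $\{h=-1\}$, $\{x_{k+1}\}$ and $\{x_{k+2}\}$. Then $w_x\ge1/(4k)$. The functions $1,h,f$ are orthogonal, and $\|h\|^2=\|f\|^2=1/2$.

The function $\phi=h-f$ takes the values $\pm1$. Let $\Phi$ be the kernel that redraws the state from $w$ conditionally on $\phi$. It preserves $w$, and $\Phi v=\langle v,1\rangle+\langle v,\phi\rangle\phi$.

**The problem.** Draw $S_1$ from $w$, and set $c_t=\sigma\lambda^{T-1-t}$ for $t<T$. For large $C$, we have $c_1\le1/12$.

* For $t\le T-2$, continuing follows $\Phi$ and pays $c_tf(S_t)-c_{t+1}f(S_{t+1})$.
* At stage $T-1$, continuing pays $c_{T-1}f(S_{T-1})$. It moves to one fixed state if $\phi=1$ and terminates otherwise.
* At stage $T$, continuing pays a uniform sign.

Thus $Q_t^*(\cdot,0)=c_tf$ for $t<T$, and $Q_T^*(\cdot,0)=0$.

Include in $G$ the frequencies of all possible transitions. In (a), we then have $J=O(k^2T)$ and $p\ge1/(8k^2M_T)$, so $m\ge Ck^5TM_T$ suffices. On $G$, the entries of each empirical kernel $\hat\Phi$ are within a factor $1\pm3\eta$ of those of $\Phi$.

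The last continuation fit is within $1/m$ of the mean of the signs. By (b), with probability at least $c\gamma$, the event $G$ holds and $\hat V_T/(2\sigma)\in[1-4\gamma,1]$. We work on this event.

**Induction.** We claim that, for $t=T-1,\dots,1$, there are numbers $b,u$ and a vector $\xi$ with

$$
g_t=f+b+u\phi+\xi,\qquad|b|\le1,\quad1-4\gamma\le u\le1,\quad\|\xi\|\le9\eta. \tag{14}
$$

At $t=T-1$, this holds with $b=u=\hat V_T/(2\sigma)$ and $\xi=0$.

Assume (14). Put $\epsilon=1-u$ and $e=y_t-b-uh$, and note that $g_t=b+uh+\epsilon f+\xi$. Applying (10) with $y=b+uh_0$ gives

$$
\|e-\epsilon f\|\le\epsilon/\sqrt2+23\eta\le\epsilon/\sqrt2+\gamma/8. \tag{15}
$$

Hence $\|e\|\le6\gamma$ and $\|e\|_\infty\le12\gamma\sqrt k=0.4$. Since $u>0.9$, the function $y_t-b$ has the sign of $h$ and modulus at least $0.5$ on the first $k$ points. It has modulus at most $0.4$ on the last two.

If $e(x_{k+2})>e(x_{k+1})$, then subtracting the average of the last two values from $y_t$ produces a net with $k+1$ sign changes. This is impossible, so $\langle e,f\rangle\le0$. Therefore $\|e-\epsilon f\|^2\ge\|e\|^2+\epsilon^2/2$, and (15) improves to

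$$
\|e\|^2\le\sqrt2\,\epsilon\gamma/8+\gamma^2/64\le\gamma^2.
$$

Put $v=y_t-f=b+uh-f+e$. Both $y_t$ and $v$ are bounded by 3. For $t\ge2$, fact (c) gives $\hat V_t=c_ty_t$, and so $g_{t-1}=f+(1-\gamma)\hat\Phi v$. This has the form (14), with

$$
b'=(1-\gamma)\big(b+\langle e,1\rangle\big),\qquad u'=(1-\gamma)\Big(\frac{1+u}2+\langle e,\phi\rangle\Big),\qquad\xi'=(1-\gamma)(\hat\Phi-\Phi)v.
$$

Indeed, $|b'|$ and $u'$ are at most $(1-\gamma)(1+\gamma)\le1$. Also, $u'\ge(1-\gamma)(1-3\gamma)\ge1-4\gamma$ and $\|\xi'\|\le9\eta$. This closes the induction.

At stage 1, we have $\|v\|_\infty\ge\langle v,\phi\rangle\ge1-3\gamma\ge1/2$. Apply (11) with $\Delta=c_1/2$, $p_0=c\gamma$, $|X|\le2k$ and $\min_xw_x\ge1/(4k)$. ∎
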